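# The Capacitated Arc Routing Problem with a Fixed Fleet: A Logarithmic Threshold for Pseudopolynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the undirected Capacitated Arc Routing Problem (CARP) with integer demands, in which neither the number $K$ of vehicles nor their capacity $Q$ may be exceeded. The problem combines a packing problem with $K$ Rural Postman Problems. For fixed $K$, the first can be solved in pseudopolynomial time and the others can be approximated within a constant. We ask how well their combination can be approximated in pseudopolynomial time.

For every fixed $K\ge2$, we give a randomized pseudopolynomial algorithm that always respects both limits and whose expected cost is $O(\log K)$ times the optimum. Conversely, there is an absolute constant $c>0$ such that, for every sufficiently large fixed $K$, approximation within $c\log K$ is NP-hard. This holds even if all edges are required, $Q$ is polynomially bounded, and any two demands differ by a factor of at most $1+1/|E|$. In both results the degrees of the polynomials depend on $K$.

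**Keywords:** arc routing, limited fleet, generalized assignment, approximation algorithms, hardness of approximation

## 1. Introduction

Arc routing models describe services that are performed along streets, such as waste collection or winter gritting (see the survey [9]). The operator of such a service often owns a given number of vehicles and cannot use a plan that needs one more. We study the effect of this limit on approximation.

The Capacitated Arc Routing Problem (CARP) is due to Golden and Wong [11], and we use the version with a limited fleet studied by Belenguer and Benavent [4]. We are given a connected undirected graph $G=(V,E)$ with a depot, an integer cost $c_e\ge0$ and an integer demand $d_e\ge0$ for each edge, and a set $I=\{1,\dots,K\}$ of vehicles of integer capacity $Q$. The edges of positive demand are *required* and form the set $R$. A *$K$-route* consists of a closed walk through the depot for each vehicle, possibly trivial, and an assignment of each required edge to a vehicle that traverses it. The *load* of a vehicle, that is, the demand assigned to it, must be at most $Q$. The least total cost of a $K$-route is denoted by OPT.

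The polyhedral study in [4] rests on separating the CARP into two parts. One is a Generalized Assignment Problem (GAP), which partitions $R$ into $K$ sets of demand at most $Q$. The other is a Rural Postman Problem for each set. If $K$ is fixed and $Q$ is polynomially bounded, neither part is an obstacle to approximation. The GAP is solved by dynamic programming over the $(Q+1)^K$ load vectors, and the Rural Postman Problem has a constant approximation ratio [9]. It is then natural to ask whether the CARP is any harder to approximate than its two parts.

The known constant ratios do not settle this question. Jansen [15] obtained the ratio $7/2$ (see also van Bevern et al. [5]), Zhao and Xiao [21] improved it, and Wang [19] reached $5/2$. All these algorithms may open as many routes as they need. For node routing in the Euclidean plane, Grandoni et al. [12] give an approximation scheme when the optimal number of tours is bounded and the demands are polynomially bounded.

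For a fixed fleet in general graphs we know of only two earlier guarantees, both routine. Sending every vehicle along one postman tour gives the ratio $O(K)$. Embedding the graph in a random tree [10] and solving the problem there by dynamic programming gives $O(\log|V|)$. On the negative side, logarithmic hardness is known when the input lists the vehicles allowed to serve each customer, the fleet grows with the input, and the longest route is minimized [20].

We show that, for fixed $K$ and pseudopolynomial time, the right order is $\log K$. A randomized algorithm attains the expected ratio $O(\log K)$ on every feasible instance (Theorem 5.2). For every sufficiently large fixed $K$, some ratio of the same order is NP-hard to attain (Theorem 3.2). The second result applies to identical vehicles, nearly equal demands and $R=E$. With a single vehicle, the case $R=E$ is the polynomially solvable Chinese Postman Problem.

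Several tools come from earlier work. The hardness proof places an expander on the constraints of each variable, as in [16], and samples by walks in it, as in [1, 8]. The algorithm removes dense regions from the smallest scale upwards, an idea used by Bartal et al. [3] for the Traveling Salesman Problem in doubling metrics. It cuts these regions with the random partition of Călinescu et al. [7]. It treats the pieces by recursively guessing the cuts that an optimal solution crosses only a few times, following Blum et al. [6] and Traub et al. [18]. The main new step in the algorithm is Theorem 4.4, which holds in every finite metric and whose loss does not depend on the number of scales.

In Section 2 we show that the demands alone can prescribe which vehicles may serve each edge. Section 3 uses this to prove the hardness result. Section 4 decomposes an instance into sparse clusters, and Section 5 builds the algorithm on this decomposition. Section 6 draws a consequence for the lower bounds produced by cutting planes.

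An algorithm is called *pseudopolynomial* if, for fixed $K$, its running time is polynomial in $Q$ and the input length. Logarithms are natural, and the constants in $O(\cdot)$ are absolute. We write $\operatorname{dist}$ for shortest path distance and $B(x,r)$ for the closed ball of radius $r$ about $x$. The *length* of a sequence of nodes is the sum of the distances between consecutive entries. For a set $X$ of nodes, $\operatorname{diam}(X)$ is its diameter, $\operatorname{mst}(X)$ is the length of a minimum spanning tree of $X$ under $\operatorname{dist}$, and $\tau(X)$ is the length of a shortest closed walk through $X$. The function $\tau$ is monotone under inclusion, and $\operatorname{mst}(X)\le\tau(X)\le2\operatorname{mst}(X)$.

## 2. Demands as restrictions on the vehicles

In the *restricted problem* there are no demands or capacities. Instead, each edge $e$ has a nonempty *type* $A(e)\subseteq I$. We seek $K$ closed walks through the depot, of least total cost, such that each edge $e$ is served by a vehicle of $A(e)$ that traverses it. Although the vehicles of the CARP are identical, its demands can express these restrictions.

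**Theorem 2.1.** *Fix $K\ge2$. Every instance of the restricted problem can be transformed in polynomial time into a feasible CARP instance with $K$ vehicles and the same optimal cost. In the new instance, with edge set $E'$, every edge is required, $Q$ is bounded by a polynomial in $|E'|$, and $\max_e d_e/\min_e d_e\le1+1/|E'|$.*

**Proof:** Let $n\ge1$ be the number of edges. Add pendant edges of cost zero at the depot until there are exactly $|A|n$ edges of each nonempty type $A\subseteq I$. Add $K$ more such edges, called the *markers* $1,\dots,K$. Then $|E'|=K\nu$, where $\nu=n2^{K-1}+1$.

Number the types by $j(A)\in\{1,\dots,2^K-1\}$ and put $b=Kn+1$. Give each edge of type $A$ the weight $b^{j(A)}$, and give marker $p$ the weight $1+n\sum_{A\not\ni p}b^{j(A)}$. The total weight is $KQ_0$, where

$$Q_0=1+n\sum_A b^{j(A)}.$$

Let $M=|E'|Q_0$. The demand of an edge is $M$ plus its weight, and $Q=\nu M+Q_0$. No weight exceeds $Q_0$, so the bounds on $Q$ and on the demands hold.

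The total demand is $KQ$, so in a $K$-route every load equals $Q$. No vehicle serves more than $\nu$ edges, since $(\nu+1)M>Q$. Hence each vehicle serves exactly $\nu$ edges, of total weight $Q_0$.

Write the weights in base $b$. In each position, the digits of all the edges add up to less than $b$, so no carries occur. By position $0$, each vehicle serves exactly one marker, and we name the vehicle after it. By position $j(A)$, vehicle $p$ serves no edge of type $A$ if $p\notin A$. Thus every $K$-route gives a solution of the restricted problem with the same cost.

Conversely, in a solution of the restricted problem, vehicle $p$ serves at most $n$ edges of each type $A\ni p$. Use the added edges to raise each of these numbers to exactly $n$, and give marker $p$ to vehicle $p$. This costs nothing and makes every load equal to $Q$. $\square$

## 3. Hardness of approximation

An instance of *Label Cover* consists of a bipartite graph $\Gamma$, a set of $\sigma$ labels, and a nonempty set of admissible pairs of labels for each edge. Its *value* is the largest fraction of edges that receive an admissible pair when each vertex is given one label. We use two known results.

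- **Label Cover** [2, 17]. There is an absolute constant $a$ with the following property. For each fixed $s\in(0,1/2]$ there is $\sigma\le s^{-a}$ such that, with $\sigma$ labels, it is NP-hard to distinguish value $1$ from value at most $s$.
- **Expanders** (see [8, 14]). There is an absolute constant $\Delta\ge2$ such that, for every $n$, one can construct in polynomial time a $\Delta$-regular multigraph on $n$ nodes, with loops allowed, whose nontrivial eigenvalues have absolute value at most $\Delta/4$.

Let $x_1,x_2,\dots$ be a random walk in such an expander, started at a uniform node, and let $S$ contain a fraction $\mu$ of the nodes. Splitting the indicator vector of $S$ into its constant and orthogonal parts gives

$$\Pr(x_i\in S,\ x_j\in S)\le\mu\,\bigl(\mu+4^{-|i-j|}\bigr).\tag{1}$$

Fix an integer $\ell\ge2$, put $s=1/(72\ell^2)$, and take a Label Cover instance with $m$ edges and no isolated vertices. We construct an instance of the restricted problem.

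*The graph.* The edges of $\Gamma$ will be called *locations*. For each vertex $u$ of $\Gamma$, place an expander on the locations incident with $u$. The nodes of a graph $G_0$ are the locations and the depot. Two distinct locations are joined at cost $1$ if they are adjacent in one of the expanders. Each location is joined to the depot at cost $\ell$. Thus a location is adjacent to at most $2\Delta$ other locations.

*The vehicles.* A *trip of $u$* is a walk with $\ell$ nodes in the expander of $u$. Walks that use different parallel edges, or belong to different vertices $u$, count as different trips. There are $N=2m\Delta^{\ell-1}$ trips, and each location lies on at most $2\ell\Delta^{\ell-1}$ of them.

Two distinct trips *conflict* if they contain locations at distance less than $\ell$. At most $(2\Delta)^\ell$ locations lie at distance less than $\ell$ from a given one. The greedy algorithm therefore colours the trips with

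$$\chi=2\ell^2(2\Delta^2)^\ell$$

colours so that conflicting trips have different colours. We assume $K\ge\chi\sigma$ and name $\chi\sigma$ of the vehicles by the pairs (colour, label).

*The types.* Let $e=uv$ be a location and let $(\alpha,\beta)$ be an admissible pair for it. The *team* of this pair consists of the vehicles $(\text{colour of }\omega,\alpha)$ for the trips $\omega$ of $u$ through $e$, and the vehicles $(\text{colour of }\omega,\beta)$ for the trips $\omega$ of $v$ through $e$. For every $A\subseteq I$ that meets all the teams of $e$, attach at $e$ a pendant edge of cost zero and type $A$. The edges of $G_0$ have type $I$.

A set of vehicles can serve all the pendant edges at $e$ if and only if it contains a team of $e$. Indeed, a team meets all their types. If a set contains no team, then its complement meets every team and is the type of one of these edges.

For fixed $K$ and $\ell$, the construction takes polynomial time.

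**Theorem 3.1.** *If the Label Cover instance has value $1$, the restricted problem has a solution of cost at most $4\ell N$. If it has value at most $s$, every solution costs at least $\ell^2N/8$.*

**Proof:** Suppose that a labelling $\varphi$ satisfies all the edges. For each trip $\omega$ of each vertex $u$, let the vehicle $(\text{colour of }\omega,\varphi(u))$ leave the depot, follow $\omega$ and return. This costs at most $3\ell N$ in total. Every location is visited by a whole team, so all the pendant edges can be served. One vehicle can serve the edges of $G_0$ by traversing each of them twice, at cost at most $2m(\ell+\Delta)\le\ell N$.

Now suppose that the value is at most $s$, and consider any solution. For each location $e=uv$, choose an admissible pair whose team visits $e$. This gives $e$ a $u$-label and a $v$-label. For a trip $\omega$ of $u$, let $t(\omega)$ be the number of different $u$-labels on its locations.

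For each of these labels $\alpha$, the vehicle $(\text{colour of }\omega,\alpha)$ visits a location of $\omega$. If a vehicle arises in this way from $j$ trips, these trips have the same colour. The vehicle then visits $j$ locations at distance at least $\ell$ from one another and from the depot, so its walk costs at least $j\ell$. Hence the solution costs at least

$$\ell\sum_\omega t(\omega).\tag{2}$$

Call a label *frequent at $u$* if it is the $u$-label of more than a fraction $1/(6\ell)$ of the locations incident with $u$, and *rare* otherwise. Give each vertex a random frequent label, or an arbitrary label if it has none. A location whose two labels are both frequent is satisfied with probability at least $1/(36\ell^2)$. Since the value is at most $s$, there are at most $m/2$ such locations. Thus, if $m_u$ is the number of locations incident with $u$ whose $u$-label is rare, then $\sum_um_u\ge m/2$.

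Let $x_1,\dots,x_\ell$ be a uniformly random trip of $u$. Let $S$ be the set of locations with a given rare $u$-label, and put $\mu=|S|/\deg(u)$. By (1), the probability that $x_i$ is the last entry of the trip in $S$ is at least

$$\mu\Bigl(1-\ell\mu-\sum_{j\ge1}4^{-j}\Bigr)\ge\frac\mu2 .$$

Summing over $i$ and over the rare labels shows that the mean of $t(\omega)$ over the trips of $u$ is at least $\ell m_u/(2\deg(u))$. There are $\deg(u)\Delta^{\ell-1}$ such trips, so

$$\sum_\omega t(\omega)\ge\frac\ell2\,\Delta^{\ell-1}\sum_um_u\ge\frac{\ell N}8 .$$

Together with (2), this proves the result. $\square$

The gap is linear in $\ell$, while the number of vehicles is only exponential in $\ell$.

**Theorem 3.2.** *There are absolute constants $c>0$ and $K_0$ with the following property. For every fixed $K\ge K_0$, given a feasible CARP instance with $K$ vehicles and a number $z>0$, it is NP-hard to distinguish between*

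$$\mathrm{OPT}\le z\qquad\text{and}\qquad\mathrm{OPT}>(c\log K)\,z .$$

*This holds even if $R=E$, $Q$ is bounded by a polynomial in $|E|$ that depends on $K$, and $\max_ed_e/\min_ed_e\le1+1/|E|$.*

**Proof:** Since $\sigma\le(72\ell^2)^a$, there is an absolute constant $a'$ such that $\chi\sigma\le\exp(a'\ell)$ for all $\ell\ge2$. For large $K$, take $\ell=\lfloor(\log K)/a'\rfloor$ and $z=4\ell N$. Theorem 3.1 gives the gap $\ell/32$, which exceeds $c\log K$ for $c=1/(64a')$. Theorem 2.1 transfers this gap to the CARP. $\square$

## 4. A decomposition into sparse clusters

We now turn to the algorithm. Choose one end of each required edge as its *site*, and let $U$ consist of the sites and the depot. Nodes at distance zero are identified, so distinct points of $U$ are at distance at least $1$.

A set $C\subseteq U$ is *$\lambda$-sparse* if $\tau(S)\le\lambda\operatorname{diam}(S)$ for every nonempty $S\subseteq C$.

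A *cluster tree* is a rooted tree on $U$, together with a partition of the points other than the root into *clusters*. All the points of a cluster $C$ must have the same parent $h(C)$, called its *hub*. For $X\subseteq U$, let $X^+$ consist of $X$ and all its ancestors, and put

$$\Phi(X)=\sum_C\tau\bigl((X^+\cap C)\cup\{h(C)\}\bigr).$$

The closed walks of the clusters that meet $X^+$ are linked to one another at the hubs, so

$$\tau(X)\le\Phi(X).\tag{3}$$

We construct a random cluster tree with sparse clusters for which $\Phi$ is not much larger than $\tau$.

For the analysis only, let $\hat G$ be obtained from $G$ by contracting the edges of cost zero and subdividing the others into edges of cost $1$. For a subgraph $F$ of $\hat G$, we write $|F|$ for its number of edges.

Fix an integer $\theta\ge5000$ and put $r_k=16^{k-1}$ for $k\ge0$. Let $\kappa\ge1$ be the first index with $r_\kappa\ge\operatorname{diam}(U)$. Starting from $U_1=U$, perform the following *stages* $k=1,\dots,\kappa$, with independent random choices. All ties are broken by a fixed rule.

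1. Call $u\in U_k$ *dense* if $\operatorname{mst}(U_k\cap B(u,r_k))>\theta r_k$. Let $H_k$ be a maximal set of dense points whose pairwise distances exceed $3r_k$.
2. Choose $\rho_k$ uniformly from $\{3r_k,\dots,4r_k-1\}$. Let $A_k$ be the set of nodes of $\hat G$ within distance $\rho_k$ of $H_k$. Put $D_k=(U_k\cap A_k)\setminus H_k$ and $U_{k+1}=U_k\setminus D_k$.
3. Take a maximal set of *centres* in $D_k$ whose pairwise distances exceed $r_{k-1}/4$. Order them at random, and choose a radius uniformly in $[r_{k-1}/4,r_{k-1}/2]$. Assign each point of $D_k$ to the first centre within this radius. Each nonempty class is a cluster, and its hub is a point of $H_k$ nearest to it.

A cluster of stage $k$ has diameter at most $r_{k-1}$, and all its points are within $5r_k$ of its hub. The sets $U_k$ and $H_k$ depend only on $\rho_1,\dots,\rho_{k-1}$.

The *representative* of $x\in U$ in $U_k$ is the first point of $U_k$ in the sequence formed by $x$, its parent, its grandparent, and so on. After stage $\kappa$, make the representative of the depot in $U_{\kappa+1}$ the root. The other points of $U_{\kappa+1}$, if any, form a last cluster whose hub is the root. The construction takes polynomial time.

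**Lemma 4.1.**

(a) *If $0\le k\le\kappa$, $S\subseteq U_{k+1}$ and $\operatorname{diam}(S)\le r_k$, then $\tau(S)\le2\theta r_k$.*

(b) *Every cluster is $32\theta$-sparse.*

(c) *Given $\rho_1,\dots,\rho_\kappa$, two points $x,y\in D_k$ lie in different clusters with probability at most $64(1+\log16\theta)\operatorname{dist}(x,y)/r_k$.*

**Proof:**

(a) We may assume $|S|\ge2$, and hence $k\ge1$. Every dense point of stage $k$ is within $3r_k$ of $H_k$, so the only dense points left in $U_{k+1}$ are those of $H_k$. The set $S$ contains at most one of them, and so it contains a point $u$ that is not dense. Then $\tau(S)\le\tau(U_k\cap B(u,r_k))\le2\theta r_k$.

(b) Let $S$ be a subset of a cluster with $|S|\ge2$, and let $r_{j-1}<\operatorname{diam}(S)\le r_j$. A cluster of stage $k$ has $j\le k-1$, and the last cluster has $j\le\kappa$. In both cases $S\subseteq U_{j+1}$, and (a) gives $\tau(S)\le2\theta r_j\le32\theta\operatorname{diam}(S)$.

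(c) This is the argument of [7]. A closed walk through $n\ge2$ centres is longer than $nr_{k-1}/4$. By (a), at most $8\theta$ centres are therefore within $r_{k-1}/2$ of $x$, and the same holds for $y$. Number these centres by increasing distance from $\{x,y\}$.

If $x$ and $y$ are separated, the first ball in the random order that meets $\{x,y\}$ contains just one of them. For this to be the ball of the $j$th centre, the radius must fall in an interval of length at most $\operatorname{dist}(x,y)$, and that centre must precede the $j-1$ centres numbered before it. This has probability at most $4\operatorname{dist}(x,y)/(jr_{k-1})$. Now sum over $j\le16\theta$. $\square$

Part (c) loses a factor of order $\log\theta$ at each stage, and the number of stages is not bounded in terms of $\theta$. We must show that each part of a route pays this loss only a bounded number of times on average. To do so, we follow a connected network through the stages. Its part inside $A_k$ is paid for and removed, and the loose ends are reconnected through points of the earlier sets $H_j$, so that nearby ends share their connections. Put

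$$\Psi=\sum_{k=1}^{\kappa}r_k|H_k| .$$

**Lemma 4.2.** *For every nonempty $X\subseteq U$ there are connected subgraphs $N_1,\dots,N_{\kappa+1}$ and subgraphs $F_1,\dots,F_\kappa$ of $\hat G$, depending only on $X$ and $\rho_1,\dots,\rho_\kappa$, with the following properties.*

(a) *$N_1$ contains $X$. The graph $N_{k+1}$ contains every node of $N_k$ outside $A_k$, and every point of $H_k$ within $5r_k$ of a node of $N_k$ in $A_k$.*

(b) *Every node of $N_k$ in $A_k$ is joined to $H_k$ in $F_k$.*

(c) $\displaystyle\mathbb E\Bigl[|N_{\kappa+1}|+\sum_k|F_k|\Bigr]\le600\,\bigl(\tau(X)+\mathbb E\Psi\bigr)$.

**Proof:** *Chains.* Let $x$ be a node of $\hat G$ and let $j\ge0$. Suppose that there is a stage $i>j$ with $\operatorname{dist}(x,H_i)\le5r_i$. Take the first such $i$ and a point $h\in H_i$ nearest to $x$. We call $(h,i)$ the *successor* of $(x,j)$, and a shortest path from $x$ to $h$ the *link* of $(x,j)$. The *chain* of $x$ starts at $(x,0)$ and follows successors. Every pair $(y,j)$ on it satisfies

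$$\operatorname{dist}(x,y)\le5(r_1+\dots+r_j)\le16r_j/3.\tag{4}$$

Let $x\in A_k$. If $(y,j)$ is on the chain of $x$ and $j<k$, then $\operatorname{dist}(x,y)\le r_k/3$ and $\operatorname{dist}(y,H_k)\le13r_k/3$. Thus $(y,j)$ has a successor, of stage at most $k$. It follows that the chain contains a pair $(h,k)$, and that $\operatorname{dist}(x,h)\le14r_k/3<5r_k$. The chain up to this pair is determined by $H_1,\dots,H_k$.

*The networks.* Let $N_1$ be a connected subgraph that contains $X$ and has $|N_1|\le\tau(X)$. Given $N_k$, let $N_k^-$ be its subgraph induced by $A_k$. A *border node* is a node of $N_k^-$ that is adjacent in $N_k$ to a node outside $A_k$. Its distance from $H_k$ is exactly $\rho_k$. Let $L_k$ be the union of the links that lead along the chains of the border nodes up to stage $k$.

Every component of $N_k^-$ contains a border node, unless $N_k^-=N_k$. Let $F_k$ consist of $N_k^-$, $L_k$ and, if $N_k^-$ is nonempty, one shortest path from $N_k^-$ to $H_k$. Then (b) holds, and

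$$|F_k|\le|N_k^-|+|L_k|+4r_k|H_k| .$$

Call two points of $H_k$ adjacent if their distance is at most $11r_k$. Take a maximal spanning forest of this graph, and let $J_k$ be obtained by replacing its edges by shortest paths. Then $|J_k|\le11r_k|H_k|$.

Let $Z$ be a component of $N_k^-$. Every node of $Z$ has a point of $H_k$ within $5r_k$, and two such points that belong to equal or neighbouring nodes are adjacent. Hence all the points of $H_k$ within $5r_k$ of $Z$ are connected in $J_k$, and $L_k$ joins each border node of $Z$ to one of them.

Now delete the edges of $N_k^-$ from $N_k$, and add $L_k$ and $J_k$. By the preceding paragraph, the nodes listed in (a) lie in one component of the resulting graph. Let $N_{k+1}$ be this component. Since $|N_{k+1}|\le|N_k|-|N_k^-|+|L_k|+|J_k|$, we obtain

$$|N_{\kappa+1}|+\sum_k|F_k|\le\tau(X)+2\sum_k|L_k|+15\Psi.\tag{5}$$

It remains to bound the links. When considering stage $k$, we condition on $\rho_1,\dots,\rho_{k-1}$. This fixes $N_k$ and $H_1,\dots,H_k$, while $\rho_k$ remains uniform on $r_k$ values.

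*Links of pairs $(h,j)$ with $j\ge1$.* Suppose that $h\in H_j$ and that the link of $(h,j)$ is used in $L_k$. Then its successor has a stage $i\le k$, and (4) gives $|\operatorname{dist}(h,H_k)-\rho_k|\le6r_j$. The latter event has conditional probability at most $13r_j/r_k$, and the link has length at most $5r_i$. Since

$$\sum_{k\ge i}\frac{65\,r_jr_i}{r_k}\le70r_j,$$

these links contribute at most $70\,\mathbb E\Psi$ to $\mathbb E\sum_k|L_k|$.

*Links of pairs $(x,0)$.* Let $i(x)$ be the stage of the successor of $(x,0)$, or $\infty$ if there is none. For an edge $e$ of $\hat G$, put

$$w_k(e)=\max\{5r_{i(x)}/r_k:\ x\text{ is an end of }e,\ i(x)\le k\},$$

where the maximum of the empty set is $0$. At most one value of $\rho_k$ puts exactly one end of $e$ in $A_k$. Hence the conditional expected length of these links at stage $k$ is at most $\sum_{e\in N_k}w_k(e)$.

Every edge satisfies $\sum_kw_k(e)\le2\cdot5\cdot\frac{16}{15}\le11$. An edge of $L_j$ satisfies a better bound. Its ends are within $5r_i$ of $H_i$ for some $i\le j$, so both have $i(x)\le j$, and

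$$\sum_{k>j}w_k(e)\le\sum_{k>j}\frac{5r_j}{r_k}\le\frac13 .$$

Each edge of $N_k$ belongs to $N_1$, or to some $J_j$ or $L_j$ with $j<k$. Therefore, for every outcome,

$$\sum_k\sum_{e\in N_k}w_k(e)\le11\bigl(\tau(X)+11\Psi\bigr)+\frac13\sum_j|L_j| .$$

Adding the two kinds of links gives

$$\frac23\,\mathbb E\sum_k|L_k|\le11\,\tau(X)+191\,\mathbb E\Psi .$$

Substitution in (5) proves (c). $\square$

The lemma also bounds $\Psi$ itself, because each point of $H_k$ is surrounded by a dense set.

**Theorem 4.3.** *For $\theta\ge5000$, we have $\mathbb E\Psi\le4800\,\tau(U)/\theta$.*

**Proof:** We first record a consequence of Lemma 4.2(b). By doubling a spanning tree in each component of $F_k$ that meets $H_k$, we obtain the following.

$(*)$ Any set of nodes of $N_k$ in $A_k$ can be partitioned into at most $|H_k|$ sequences of total length at most $2|F_k|$.

Apply Lemma 4.2 to $X=U$. By (a) and induction, $N_k$ contains $U_k$. Apply $(*)$ to the union of the sets $U_k\cap B(h,r_k)$ with $h\in H_k$. These sets are more than $r_k$ apart. The sequences therefore break into at most $|H_k|+2|F_k|/r_k$ pieces, each inside one set. Joining each piece to the corresponding point $h$ gives

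$$\theta r_k|H_k|\le\sum_{h\in H_k}\operatorname{mst}\bigl(U_k\cap B(h,r_k)\bigr)\le4|F_k|+r_k|H_k| .$$

Summing over $k$ and using Lemma 4.2(c), we get $(\theta-1)\mathbb E\Psi\le2400(\tau(U)+\mathbb E\Psi)$. The result follows because $\theta-2401\ge\theta/2$. $\square$

**Theorem 4.4.** *For $\theta\ge5000$, all the clusters of the random cluster tree are $32\theta$-sparse, and every $X\subseteq U$ that contains the depot satisfies*

$$\mathbb E\,\Phi(X)\le O(\log\theta)\Bigl(\tau(X)+\frac{\tau(U)}\theta\Bigr).$$

**Proof:** Sparsity is Lemma 4.1(b). Apply Lemma 4.2 to $X$. Each point of $D_k$ is within $5r_k$ of its parent. Hence, by (a) and induction, $N_k$ contains the representatives in $U_k$ of all the points of $X$. Every point of $X^+\cap D_k$ is such a representative. So $X^+\cap D_k$ is contained in the set $Y_k$ of nodes of $N_k$ in $D_k$.

Condition on $\rho_1,\dots,\rho_\kappa$, which fixes $Y_k$ and $F_k$, and apply $(*)$ to $Y_k$. Break the sequences wherever consecutive entries lie in different clusters. By Lemma 4.1(c), the expected number of pieces is at most $|H_k|+O(\log\theta)|F_k|/r_k$. Each piece can be closed through the hub of its cluster at an extra cost of at most $10r_k$. Thus the clusters of stage $k$ contribute to $\Phi(X)$ at most

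$$O(\log\theta)|F_k|+10r_k|H_k|$$

in conditional expectation.

Since $X$ contains the depot, $N_{\kappa+1}$ contains the root and all of $X^+\cap U_{\kappa+1}$. The last cluster therefore contributes at most $2|N_{\kappa+1}|$. Now use Lemma 4.2(c) and Theorem 4.3. $\square$

## 5. An approximation algorithm for the CARP

Fix a cluster tree whose clusters are $\lambda$-sparse, where $\lambda$ is a positive integer. For an assignment of the required edges to the vehicles, let $X_p$ consist of the depot and the sites of the edges assigned to $p$. We will minimize $\sum_p\Phi(X_p)$ within a factor of $2$, keeping exact track of the loads.

Let $\Lambda=\{0,\dots,Q\}^K$. The *subtree* of $u\in U$ consists of $u$ and its descendants. Let $q^u\in\Lambda$ be the load vector of the edges whose sites lie in this subtree. We say that vehicle $p$ *needs* $u$ if $q^u_p>0$ or the subtree contains the depot. This is equivalent to $u\in X_p^+$. Every point is needed by at least one vehicle, because it is a site or the depot.

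Consider a cluster $C$ with hub $h$. Suppose that each $u\in C$ has a table $f_u:\Lambda\to\mathbb Z_{\ge0}\cup\{\infty\}$, which is finite only at vectors for which some vehicle needs $u$. A *choice* is a family $(q^u)_{u\in C}$ of vectors whose sum lies in $\Lambda$. If $Z_p$ is the set of points of $C$ that $p$ needs under this choice, put

$$F=\sum_{u\in C}f_u(q^u),\qquad T=\sum_{p\in I}\tau(Z_p\cup\{h\}).$$

In the next lemma only $T$ is multiplied by $2$, so the error does not accumulate along the tree.

**Lemma 5.1.** *With $(|C|+1)^{(K\lambda)^{O(1)}}(Q+1)^{O(K)}$ arithmetic operations, for $K\ge2$, one can compute a table $f_C$ on $\Lambda$ with the following properties.*

(a) *Whenever $f_C(q)$ is finite, a choice with sum $q$ and $F+T\le f_C(q)$ is found.*

(b) *Every choice with sum $q$ satisfies $f_C(q)\le F+2T$.*

**Proof:** Put $\beta=4K\lambda$, $t^*=\lceil2\beta\log\beta\rceil$ and $b=K+4\beta t^*$. Let $\mathcal F$ be the family of nonempty sets obtained by intersecting $C$ with at most $2b(t^*+1)$ balls, or complements of balls, centred in $C$.

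*The dynamic program.* A *partial solution* on $S\in\mathcal F$ consists of vectors $(q^u)_{u\in S}$ with sum in $\Lambda$, and at most $2b$ nonempty sequences of points of $S$, each labelled with a vehicle. Every point of $S$ that $p$ needs must occur in a sequence labelled $p$. The *value* of the partial solution is $\sum_{u\in S}f_u(q^u)$ plus the lengths of the sequences. Its *signature* records the sum of the vectors, and the label, first point and last point of each sequence. We generate partial solutions by three rules.

1. Take $S\in\mathcal F$ and a signature whose labels include all the vehicles that need a point of $S$. These vehicles are determined by $S$ and the sum of the vectors. Find vectors with this sum that minimize $\sum_{u\in S}f_u(q^u)$, by adding one point at a time. Let each sequence go directly from its first point to its last, except that one sequence of each label first makes a closed walk through $S$ of length at most $2\operatorname{mst}(S)$.
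2. Take the union of two partial solutions on disjoint sets, provided that the union of the sets is in $\mathcal F$ and the result is a partial solution.
3. Concatenate two sequences with the same label.

In rules 2 and 3, the new signature and the added length are determined by the old signatures and the sequences selected. It therefore suffices to keep a cheapest partial solution for each set and signature. We process the sets by increasing size and, for each set, the signatures by decreasing number of sequences. There are at most $(2|C|^2+1)^{2b(t^*+1)}$ sets and $(K|C|^2+1)^{2b}(Q+1)^K$ signatures, which gives the stated bound.

Finally, take the partial solutions on $C$ with at most one sequence of each label, and join both ends of every sequence to $h$. Let $f_C(q)$ be the least resulting value with sum $q$. Property (a) is immediate.

*A recursive partition.* To prove (b), fix a choice with $F<\infty$. List each nonempty $Z_p$, without repetitions, in the order of a shortest closed walk through $Z_p\cup\{h\}$ starting at $h$. Pairs of consecutive entries in these lists are called *steps*. Their total length $W$ is at most $T$, and $T-W$ is the cost of joining the ends of the lists to $h$.

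For $S\subseteq C$, let $w(S)$ be the length of the steps with both ends in $S$. A *run* of $S$ is a maximal block of consecutive entries of a list that lie in $S$. Let $m(S)$ be the number of runs. Then $m(C)\le K$, and $m(S)\ge1$ for nonempty $S$.

We split $C$ recursively, starting at *level* $0$. A set $S$ with $\operatorname{diam}(S)\le w(S)/\beta$ is a *leaf of the first kind* and is not split. For any other set, let $x$ be an end of a diameter of $S$. For $z=0,\dots,\operatorname{diam}(S)-1$, let $n(z)$ be the number of steps within $S$ that have exactly one end in $B(x,z)$. The number of values of $z$ for which a step is counted is at most its length, so

$$\sum_zn(z)\le w(S)<\beta\operatorname{diam}(S).\tag{6}$$

There are three cases.

- Some $n(z)$ is zero. Split $S$ into $S\cap B(x,z)$ and $S\setminus B(x,z)$, keeping the level. Both parts are nonempty and no run is cut, so both have fewer runs than $S$.
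- All $n(z)$ are positive and the level is $t^*$. Then $S$ is a *leaf of the second kind*. By (6), $\operatorname{diam}(S)\le w(S)$.
- All $n(z)$ are positive and the level is less than $t^*$. Cut $S$ at every radius $z$ with $n(z)\le2\beta$, and give the resulting nonempty rings the next level.

In the third case, (6) shows that more than half of the radii are used. The steps that are cut therefore have total length at least $\operatorname{diam}(S)/2\ge w(S)/(2\beta)$. So the sum of $w$ decreases by a factor of at least $1-1/(2\beta)$ from one level to the next, and its sum over the leaves of the second kind is at most

$$\Bigl(1-\frac1{2\beta}\Bigr)^{t^*}W\le\frac W\beta .$$

Counting both kinds of leaves, we obtain

$$\sum_{\text{leaves }S}\operatorname{diam}(S)\le\frac{2W}\beta.\tag{7}$$

In the third case, each ring and each union of initial rings has at most $m(S)+4\beta$ runs. Hence all the sets of the recursion, including these unions, have at most $b$ runs. The first case can then occur at most $b-1$ times in succession along a branch. The recursion thus has depth at most $b(t^*+1)$, and all these sets belong to $\mathcal F$.

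*Recombination.* At each leaf $S$, apply rule 1 with the signature given by the chosen vectors and the runs of $S$. The value is at most

$$\sum_{u\in S}f_u(q^u)+w(S)+2K\lambda\operatorname{diam}(S).$$

Undo the splits by rule 2, adding rings one at a time from the inside. After each union, restore the runs by rule 3. This adds exactly the lengths of the steps between the two parts. By (7), we reach $C$ with value at most $F+W+4K\lambda W/\beta=F+2W$. Joining the ends to $h$ gives $f_C(q)\le F+W+T\le F+2T$. $\square$

**Theorem 5.2.** *For $K\ge2$, there is a randomized algorithm that decides whether a CARP instance with integer data is feasible and, if so, always returns a $K$-route. Its expected cost is $O(\log K)\cdot\mathrm{OPT}$. On an input of length $n$, the running time is $n^{K^{O(1)}}(Q+1)^{O(K)}$.*

**Proof:** Construct the cluster tree with $\theta=5000K$, so that $\lambda=32\theta$. Compute tables from the leaves to the root. The table of a cluster is given by Lemma 5.1. The table of a required edge $e$ is $0$ at each vector of $\Lambda$ that gives load $d_e$ to one vehicle and nothing to the others, and is $\infty$ elsewhere.

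The table $f_u$ combines the tables of the edges with site $u$ and of the clusters with hub $u$. That is, $f_u(q)$ is the least sum of one entry from each of these tables, over vectors that add up to $q$. It is computed by adding one table at a time.

Let $f$ be the table of the root. Induction on the tree, using Lemma 5.1, gives two facts. Each finite entry $f(q)$ comes with an assignment that has loads $q$ and satisfies $\sum_p\Phi(X_p)\le f(q)$. Every assignment with loads $q\in\Lambda$ satisfies $f(q)\le2\sum_p\Phi(X_p)$. In particular, the instance is feasible if and only if $f$ has a finite entry.

Take the assignment of a least entry. Let vehicle $p$ follow a doubled minimum spanning tree of $X_p$, and serve each of its edges by a return journey from the site. If $X_1^*,\dots,X_K^*$ come from a fixed optimal $K$-route, then by (3) the cost is at most

$$2\sum_p\Phi(X_p)+2\sum_{e\in R}c_e\le4\sum_p\Phi(X_p^*)+2\,\mathrm{OPT}.$$

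We have $\sum_p\tau(X_p^*)\le\mathrm{OPT}$ and $\tau(U)\le\mathrm{OPT}$. Theorem 4.4 therefore gives

$$\mathbb E\sum_p\Phi(X_p^*)\le O(\log\theta)\Bigl(1+\frac K\theta\Bigr)\mathrm{OPT}=O(\log K)\cdot\mathrm{OPT}.\qquad\square$$

Randomization does not avoid the bound of Theorem 3.2. By Markov's inequality, a randomized pseudopolynomial algorithm with expected ratio $(c/2)\log K$, for some fixed $K\ge K_0$, would imply $\mathrm{NP}=\mathrm{RP}$. Unless this equality holds, Theorem 5.2 is best possible up to an absolute constant.

## 6. Consequences for cutting plane bounds

Theorem 3.2 concerns the optimal value, so it also limits lower bounds.

**Theorem 6.1.** *Fix $K\ge K_0$, and let LB be a lower bound for the CARP with $K$ vehicles that can be computed in deterministic pseudopolynomial time. Unless $\mathrm P=\mathrm{NP}$, there is an instance satisfying the restrictions of Theorem 3.2 for which $\mathrm{OPT}>(c\log K)\,\mathrm{LB}$.*

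**Proof:** Otherwise, testing whether $\mathrm{LB}\le z$ would distinguish the two cases of Theorem 3.2. $\square$

Belenguer and Benavent [4] prove that every facet inducing inequality of the GAP polytope also induces a facet of the CARP polyhedron. For fixed $K$, linear optimization over the GAP polytope is a dynamic program on load vectors. By the equivalence of optimization and separation [13], all these inequalities can be included in a relaxation that is solved in pseudopolynomial time. So can any families with polynomial separation algorithms, such as the odd cut inequalities and the unrounded capacity inequalities of [4]. Unless $\mathrm P=\mathrm{NP}$, the worst-case ratio between OPT and the resulting bound still grows at least as fast as $\log K$.

These results describe the growth of the ratio with $K$. The constants and the exponent of the running time are large, and we make no claim about practical performance or about the best ratio for small fleets. We leave open the constant in front of $\log K$, and whether the ratio $O(\log K)$ can be attained in time $(Q+1)^{O(K)}n^{O(1)}$, which suffices for the GAP alone.
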